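# Quantum neural networks with linearly many parameters form Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Martín, Larocca and Cerezo showed that the outputs of a Haar random unitary or orthogonal quantum neural network on $n$ qubits converge to a Gaussian process. Such a network has order $4^n$ parameters. We prove that $O(n)$ parameters produce the same process, and we find the sharp threshold. For networks that alternate random Clifford unitaries with single-qubit rotations, the threshold for pure inputs is $n/h$ rotations, where $h$ is an explicit entropy. This is $3.588\ldots n$ for uniform angles and $2n$ for T gates. Twice as many rotations cover all mixed inputs. For Pauli observables and inputs that are not too mixed, we identify the limit law for every diverging number of rotations. Finally, some ensemble of Clifford+T circuits with at most $t$ T gates yields the Gaussian process for a given Pauli observable and all pure inputs if and only if $t-n\to\infty$.

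---

A wide neural network with random weights behaves as a Gaussian process (GP) [1,2]. This correspondence replaces a complicated prior over functions by an explicit kernel. García-Martín, Larocca and Cerezo [3] found a counterpart for quantum neural networks (QNNs): Haar random unitary or orthogonal circuits give a GP with the fidelity kernel, under conditions on the purities and overlaps of the inputs.

Analogues are now known for symplectic [4] and matchgate [5] circuits, and Anschuetz [6] placed such limits in a theory of Wishart processes. For one observable, earlier results of Meckes and Meckes [7] give Wasserstein rates for arbitrary inputs. In these works the circuit is exactly or approximately Haar distributed on a group. Girardi and De Palma [8] treat a different regime, where the output is a sum of local terms with small light cones.

The known route from Haar random to efficient circuits is through designs. The $k$-th moment of an output has size $d^{-k/2}$, where $d=2^n$, so exponential accuracy is needed. Doped Clifford circuits and random Pauli rotations reach it after $O_k(n)$ rotations [9,10], and this gives a GP when the number of rotations is superlinear in $n$. For doped Clifford circuits, a cost of order $nk$ is optimal for relative-error designs up to logarithms [11]; see also Refs. [12] for recent work. At linear cost, Haug, Aolita and Kim [13] observed that stabilizer Rényi entropies saturate at critical T-gate densities. Their approximate formula for the density tends to $2$ as the Rényi index tends to $1$.

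In this work we prove the GP limit of Ref. [3] for networks with linearly many parameters, with the sharp constant and with no condition on overlaps. The limit also holds for a typical fixed architecture in which only the angles are random. It does not follow from matching the moments of the outputs, because high moments diverge at every linear parameter count. Our main tool is a new trace inequality for the commutant of the Clifford group.

## I. Gaussian processes and Haar random QNNs

We treat two cases together. In the *unitary case*, $\mathcal P$ is the set of non-identity Pauli strings and $N=|\mathcal P|=d^2-1$. In the *orthogonal case*, all states and observables are real, $\mathcal P$ is the set of symmetric non-identity strings, and $N=(d+2)(d-1)/2$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Hilbert–Schmidt and operator norms.

Fix $m$ and $q$. For each $n$, take states $\rho_1,\dots,\rho_m\ne \mathbb 1/d$ and nonzero traceless Hermitian observables $O_1,\dots,O_q$. Set
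$$A_j=\frac{O_j}{\|O_j\|_2},\qquad B_i=\frac{\rho_i-\mathbb 1/d}{\|\rho_i-\mathbb 1/d\|_2},\qquad \kappa_{ii'}=\operatorname{Tr}[B_iB_{i'}].$$
We assume throughout that
$$\operatorname{Tr}[A_jA_{j'}]=\delta_{jj'},\qquad \|A_j\|_\infty\to0 .\tag{1}$$
This covers the observables of Ref. [3], which have $\|A_j\|_\infty=d^{-1/2}$. Define
$$f_U(A,B)=\sqrt N\,\operatorname{Tr}[UBU^\dagger A],\qquad \widehat C_{ij}=f_U(A_j,B_i).$$
Thus $\widehat C_{ij}$ is the output $\operatorname{Tr}[U\rho_iU^\dagger O_j]$ divided by its Haar standard deviation. We collect these numbers in a vector $\widehat{\mathscr C}$. All limits are taken as $n\to\infty$.

**Definition 1.** Let $\Sigma$ be a bounded, possibly random, sequence of covariance matrices. We write $\widehat{\mathscr C}\approx\mathcal N(0,\Sigma)$ if, for every fixed real vector $a$,
$$\mathbb E\,e^{ia\cdot\widehat{\mathscr C}}-\mathbb E\,e^{-a^T\Sigma a/2}\to0 .\tag{2}$$

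When $\Sigma$ tends to a deterministic matrix, this is convergence in distribution to a Gaussian vector. In this normalization the GP of Ref. [3] is $\mathcal N(0,\kappa\otimes\mathbb 1_q)$, which we call the *Haar GP*.

## II. QNNs with linearly many parameters form GPs

We study the network
$$U_L=W_0R(\theta_1)W_1\cdots R(\theta_L)W_L,\qquad R(\theta)=e^{-i\theta Y_1/2}.\tag{3}$$
The $W_l$ are independent and uniform in the Clifford group. This group is generated by Hadamard, $Z$ and CNOT gates, together with the phase gate in the unitary case. The angles are independent of the $W_l$ and i.i.d. with a fixed law $\nu$ on $[0,2\pi)$, not concentrated on the multiples of $\pi/2$. For $L=O(n)$ the network can be compiled into $O(n^2)$ gates, by Eq. (S1) below.

We say that (2) holds *for typical architectures* if it holds in probability when its first expectation is conditioned on $W_0,\dots,W_L$.

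Given the angles, let $\xi_1,\dots,\xi_L$ be independent, with
$$\xi_l=\begin{cases}0&\text{with probability }\tfrac12,\\ -\log_2\cos^2\theta_l&\text{with probability }\tfrac12\cos^2\theta_l,\\ -\log_2\sin^2\theta_l&\text{with probability }\tfrac12\sin^2\theta_l .\end{cases}$$
Put $S_L=\xi_1+\dots+\xi_L$ and $h=\mathbb E\,\xi_1>0$. Uniform angles give $h=1-1/(2\ln2)$. The angle $\pi/4$ gives $h=1/2$. We call $R(\pi/4)$ a T gate, since it is conjugate to the usual one by a complex Clifford, up to a phase. Table I lists the resulting thresholds.

| Inputs | Circuit | Threshold number of rotations | Statement |
|---|---|---|---|
| Pure | Eq. (3), uniform angles | $3.588\ldots n$ | Theorem 1 |
| Pure | Eq. (3), T gates | $2n$ | Theorem 1, Corollary 2 |
| Purity at least $2^{-s}$ | Eq. (3) | $(n+s)/h$ | Theorem 1 |
| Arbitrary | Eq. (3) | $2n/h$ | Theorem 1 |
| Pure, one Pauli observable | Best Clifford+T ensemble | $n$ | Theorem 3 |

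**Table I.** Thresholds for the Haar GP to hold on every dataset of the given type.

### A. Moments in the large-$d$ limit

The first two moments are the Haar ones for every $L$. This is the familiar 2-design property of the Clifford group.

**Lemma 1.** For traceless Hermitian $A,A',B,B'$, real in the orthogonal case, $\mathbb E f_{U_L}(A,B)=0$ and
$$\mathbb E\,f_{U_L}(A,B)f_{U_L}(A',B')=\operatorname{Tr}[AA']\operatorname{Tr}[BB'].$$

Higher moments are controlled by the norm $\|A\|_{\rm P}=\max_P|\operatorname{Tr}[PA]|$, where $P$ runs over all Pauli strings.

**Lemma 2.** For each $k$ there are $C_k$, $n_k$ and $\eta_k<1$, depending only on $k$ and $\nu$, with the following property. Let $n\ge n_k$, $\ell\ge0$ and $K\ge1$. For $1\le i\le k$, let $A_i,B_i$ be any traceless Hermitian operators, real in the orthogonal case, such that
$$\|A_i\|_2,\|B_i\|_2\le1,\qquad \|A_i\|_{\rm P}\|B_i\|_{\rm P}\le K.$$
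Then
$$\Big|\mathbb E\prod_{i=1}^kf_{U_\ell}(A_i,B_i)-\sum_{\pi}\prod_{\{i,j\}\in\pi}\operatorname{Tr}[A_iA_j]\operatorname{Tr}[B_iB_j]\Big|\le C_k\Big(K^k\eta_k^\ell+\max_i\|A_i\|_\infty+\frac1d\Big),\tag{4}$$
where $\pi$ runs over the pairings of $\{1,\dots,k\}$.

Suppose also that $\nu$ is not a point mass. Let each factor use one of two *replicas* of $U_\ell$, which share their Cliffords and have independent angles. Then (4) holds with $\pi$ restricted to pair factors in the same replica.

So once $K$ is bounded, any diverging number of further rotations makes the moments Gaussian.

### B. The threshold for the Haar GP

Here and below, $L$ and $s$ may depend on $n$.

**Theorem 1.** Let $0\le s\le n$ and $g=(hL-n-s)/\sqrt n$.

(a) If $g\to+\infty$, then $\widehat{\mathscr C}\approx\mathcal N(0,\kappa\otimes\mathbb 1_q)$ for all observables obeying (1) and all states with $\operatorname{Tr}[\rho_i^2]\ge2^{-s}$. If $\nu$ is not a point mass, this also holds for typical architectures.

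(b) Suppose $g\to-\infty$ and $s<n$ is an integer. For the state $|0\rangle\langle0|^{\otimes(n-s)}\otimes(\mathbb 1/2)^{\otimes s}$ and any observable in $\mathcal P$, the normalized output tends to zero in probability.

The choice $s=n$ covers all states. The purity assumption of Ref. [3] corresponds to $s=O(\log n)$, which does not move the threshold.

Theorem 1 contains the Haar limit. A Haar random $U$ has the same law as $U_LU$. Part (a) holds for every sequence of datasets, hence uniformly in the dataset, so it applies to the states $U\rho_iU^\dagger$ conditionally on $U$.

### C. GPs at and below the threshold

Expand $B_i=d^{-1/2}\sum_{Q\in\mathcal P}B_{i,Q}Q$. The numbers $B_{i,Q}^2$ form a probability distribution on $\mathcal P$. Define
$$t_i(Q)=\log_2(d^2B_{i,Q}^2),\qquad F_\theta(t)=\mathbb P(S_L>t\mid\theta),$$
$$\kappa^\theta_{ii'}=\sum_{Q}B_{i,Q}B_{i',Q}\,F_\theta\big(\max\{t_i(Q),t_{i'}(Q)\}\big).\tag{5}$$
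This is the kernel $\kappa$ with the contributions of large Pauli coefficients suppressed. It is positive semidefinite, because $F_\theta(\max\{t,t'\})=\mathbb P(S_L>t,\,S_L>t'\mid\theta)$.

**Theorem 2.** Let the $O_j$ be distinct elements of $\mathcal P$, and let $\operatorname{Tr}[\rho_i^2]\ge2^{-s}$ with $s=o(\sqrt n)$. If $L\to\infty$, at any speed, then
$$\widehat{\mathscr C}\approx\mathcal N(0,\kappa^\theta\otimes\mathbb 1_q).$$
If $\nu$ is not a point mass, this also holds for typical architectures.

When $\cos^2\theta_l$ is constant, $\kappa^\theta$ is deterministic and the limit is a GP. In general it is a mixture of GPs. The theorem gives an exact criterion for each individual dataset.

**Corollary 1.** Under the assumptions of Theorem 2, draw $Q_i$ from the distribution $B_{i,Q}^2$, independently of $S_L$. Then $\widehat{\mathscr C}\approx\mathcal N(0,\kappa\otimes\mathbb 1_q)$ if and only if
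$$\mathbb P\big(S_L-\log_2B_{i,Q_i}^2>2n\big)\to1\quad\text{for every }i.$$

It also gives the shape of the transition.

**Corollary 2.** Take distinct Pauli observables, pure stabilizer inputs and $L=2n+x\sqrt n+o(\sqrt n)$ T gates. With $\Phi$ the standard normal distribution function,
$$\widehat{\mathscr C}\approx\mathcal N\big(0,\Phi(x/\sqrt2)\,\kappa\otimes\mathbb 1_q\big).$$

### D. The optimal number of T gates

In Eq. (3), each rotation commutes with a given Pauli term about half of the time. A designed circuit avoids this loss.

**Theorem 3.** For each $n$ fix one observable $O\in\mathcal P$ and an integer $t_n\ge0$. The following are equivalent.

(i) There are distributions on $n$-qubit circuits made of Clifford gates and at most $t_n$ T gates such that $\widehat{\mathscr C}\approx\mathcal N(0,\kappa)$ for every sequence of pure datasets.

(ii) $t_n-n\to\infty$.

### E. Comparison with designs

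Take $O\in\mathcal P$ and the input $|0\rangle^{\otimes n}$. By the estimates in Supp. Info. A, $O$ commutes with all generators in (S1) with probability at least $4^{-L}$. The remaining Clifford then makes it diagonal with probability at least $1/(2d)$, in which case $\widehat C^2\ge d/2$. Hence
$$\mathbb E\,\widehat C^{2k}\ge4^{-L}(2d)^{-1}(d/2)^k.$$
If $L\le cn$, this diverges for every $k>2c+1$. So convergence of all moments requires $L/n\to\infty$, whereas convergence in distribution sets in at $L=n/h$.

## III. Discussion and outlook

The Haar GP appears once the circuit and the input together supply $2n$ bits of entropy in the Pauli basis. For stabilizer inputs below the threshold, the normalized output still has variance one, but it tends to zero in probability. The variance is then carried by rare circuits, and a second-moment analysis of barren plateaus overstates the typical output.

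Our results concern a fixed number of inputs and observables, and we give no convergence rates. The exceptional architectures may depend on the dataset. Gaussian tail bounds do not carry over, as Section II E shows. We leave open the threshold for geometrically local circuits, whose Pauli spectra are studied in Ref. [14].

## IV. Methods

### Outline of the proofs

We split the rotations into two groups. The first spreads the observable over many Pauli strings, at $h$ bits per rotation. We describe this with Pauli paths. Their branching structure for random rotations appears in Ref. [15], and their orthogonality is standard in classical simulation [16]. We discard the terms with large weights and apply Lemma 2 to the second group.

For Lemma 2 we expand the moments in the commutant of the Clifford group, which is indexed by self-dual codes [17,18]. Each rotation damps the codes that are absent from the Haar commutant. This idea is due to Haferkamp et al. [9], and its matrix formulation is close to that of Ref. [11].

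The new step is to show that every term of the expansion, including the off-diagonal ones, is $O(K^k)$ after normalization. We attach a matroid to each code and split it into a dense and a sparse part. The dense part is bounded in the Pauli basis, through a representation akin to the Pauli monomials of Ref. [19]. The sparse part is bounded in the computational basis, by a discrete Brascamp–Lieb inequality [20] that we derive with Ball's convolution argument [21]. Complete proofs are in the Supplemental Information.

## References

1. R. M. Neal, *Bayesian Learning for Neural Networks* (Springer, 1996).
2. J. Lee et al., Deep neural networks as Gaussian processes, ICLR (2018).
3. D. García-Martín, M. Larocca and M. Cerezo, Quantum neural networks form Gaussian processes, arXiv:2305.09957.
4. D. García-Martín, P. Braccia and M. Cerezo, Architectures and random properties of symplectic quantum circuits, arXiv:2405.10264.
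5. J. Jäger et al., Provable and scalable quantum Gaussian processes for quantum learning, arXiv:2605.00099.
6. E. R. Anschuetz, A unified theory of quantum neural network loss landscapes, arXiv:2408.11901.
7. E. S. Meckes and M. W. Meckes, Random matrices with prescribed eigenvalues and expectation values for random quantum states, arXiv:1711.02710.
8. F. Girardi and G. De Palma, Trained quantum neural networks are Gaussian processes, arXiv:2402.08726.
9. J. Haferkamp et al., Efficient unitary designs with a system-size independent number of non-Clifford gates, Commun. Math. Phys. **397**, 995 (2023).
10. J. Haah, Y. Liu and X. Tan, Efficient approximate unitary designs from random Pauli rotations, arXiv:2402.05239.
11. L. Leone, S. F. E. Oliviero, A. Hamma, J. Eisert and L. Bittel, Non-Clifford cost of random unitaries, arXiv:2505.10110.
12. G. Liu and J. Helsen, (Almost) quadruply optimal unitary designs in 1D, arXiv:2608.18650; *Unitary designs with optimal non-Clifford resources and depth*, arXiv:2612.37065; *Spectral decomposition of the Clifford-Weingarten calculus with applications to quantum information and many-body physics*, arXiv:2612.25366.
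13. T. Haug, L. Aolita and M. S. Kim, Probing quantum complexity via universal saturation of stabilizer entropies, arXiv:2406.04190.
14. N. Dowling, X. Turkeshi, J. De Nardis and G. Lami, Noise-induced simulability transition from operator scrambling, arXiv:2605.18943.
15. N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, Fourier expansion in variational quantum algorithms, arXiv:2304.03787.
16. A. Angrisani et al., Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.
17. G. Nebe, E. M. Rains and N. J. A. Sloane, The invariants of the Clifford groups, Des. Codes Cryptogr. **24**, 99 (2001).
18. D. Gross, S. Nezami and M. Walter, Schur–Weyl duality for the Clifford group with applications, Commun. Math. Phys. **385**, 1325 (2021).
19. L. Bittel, J. Eisert, L. Leone, A. A. Mele and S. F. E. Oliviero, A complete theory of the Clifford commutant, arXiv:2504.12263.
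20. M. Christ, The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete commutative groups, arXiv:1307.8442.
21. J. Bennett, A. Carbery, M. Christ and T. Tao, The Brascamp–Lieb inequalities: finiteness, structure and extremals, Geom. Funct. Anal. **17**, 1343 (2008).
22. J. Oxley, *Matroid Theory*, 2nd ed. (Oxford University Press, 2011), Section 11.3.

---

# Supplemental Information

Section A fixes notation and proves Lemma 1. Sections B–D prove Lemma 2. Section E introduces Pauli paths, and Sections F–I prove the theorems and corollaries.

## A. Preliminaries

Put $A_P=d^{-1/2}\operatorname{Tr}[AP]$. For traceless Hermitian $A$, we have $\|A\|_2^2=\sum_PA_P^2$ and $\|A\|_{\rm P}=\sqrt d\max_P|A_P|$.

Let $\mathcal G=\mathcal P$ in the unitary case, and let $\mathcal G$ be the set of antisymmetric strings in the orthogonal case. Then $d^2/2\le N\le d^2$ and $|\mathcal G|\ge d^2/4$. The Clifford group contains all Pauli strings up to phase, and acts on them as $\mathrm{Sp}(2n,2)$ or $\mathrm O^+(2n,2)$ respectively [17]. By Witt's theorem it is transitive on $\pm\mathcal P$ and on $\pm\mathcal G$.

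The products $W_0\cdots W_l$ are independent and uniform. Moving all Cliffords to the right therefore gives
$$U_L=e^{-i\sigma_1\theta_1G_1/2}\cdots e^{-i\sigma_L\theta_LG_L/2}\,W,\tag{S1}$$
where $G_l\in\mathcal G$, $\sigma_l=\pm1$ and the Clifford $W$ are independent and uniform. Let $V$ be the product of the first $L-\ell$ rotations. The rest of the circuit is an independent copy of $U_\ell$, and
$$f_{U_L}(A,B)=f_{U_\ell}(V^\dagger AV,B).\tag{S2}$$
The same splitting applies jointly to two replicas.

The $l$-th rotation fixes the strings that commute with $G_l$. On the others it acts by
$$P\mapsto\cos\theta_l\,P+\sigma_l\sin\theta_l\,(iG_lP),\qquad iG_lP\in\pm\mathcal P.\tag{S3}$$
Each rotation at most doubles the number of terms. So if $A$ and $B$ have at most $\alpha$ and $\beta$ nonzero Pauli coefficients, a union bound gives
$$\mathbb P\big(f_{U_\ell}(A,B)\ne0\big)\le2^\ell\alpha\beta/N.\tag{S4}$$

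For a non-identity string $Q$, sum its commutation sign with $G$ over $G\in\mathcal G$. In the unitary case the result is $-1$. In the orthogonal case, write the indicator of $\mathcal G$ as $(1-(-1)^{\#Y})/2$ and factor over qubits. The result is $-d/2$ for symmetric $Q$ and $d/2$ otherwise. Hence a given $P\in\mathcal P$ anticommutes with $G_l$ with probability in $[\frac12,\frac12+\frac1d]$. Applying the same sum to $Q\propto PP'$ shows that the commutation signs of distinct $P,P'\in\mathcal P$ are within $O(1/d)$, in total variation, of two independent fair signs.

Finally, if $\operatorname{Tr}[\rho_i^2]\ge2^{-s}$, then
$$B_{i,Q}^2\le2^{s+1-n}.\tag{S5}$$
For $s\le n-1$ this follows from $\|\rho_i-\mathbb 1/d\|_2^2\ge2^{-s-1}$. For larger $s$ it is trivial.

*Proof of Lemma 1.* By (S2) we may take $L=0$. The law of $W$ is invariant under multiplication by a Pauli string on either side. So the variables $\operatorname{Tr}[WQW^\dagger P]/d$, for $P,Q\in\mathcal P$, are centered and uncorrelated. By transitivity each has variance $1/N$. Now expand in the Pauli basis. ∎

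## B. The Clifford commutant

Write the words of $\mathbb F_2^{2k}$ as $(x,y)$ with $x,y\in\mathbb F_2^k$. Call a linear code *admissible* if it is self-orthogonal and, in the unitary case, all its words satisfy $|x|\equiv|y|\pmod 4$. Let $\mathcal T$ be the set of admissible self-dual codes.

For a code $C$, let $|C\rangle=|C|^{-1/2}\sum_{v\in C}|v\rangle$ and $e_C=|C\rangle^{\otimes n}\in(\mathbb C^d)^{\otimes2k}$. Then
$$\langle e_T,e_{T'}\rangle=d^{-\delta(T,T')},\qquad\delta(T,T')=k-\dim(T\cap T'),$$
and $\delta$ is a metric on $\mathcal T$. The next fact is known [17,18]. We include its short proof to cover both cases.

**Supplemental Proposition 1.** For $n\ge2k$, the vectors $e_T$, $T\in\mathcal T$, span the space fixed by $W^{\otimes k}\otimes\overline W^{\otimes k}$ for all Cliffords $W$.

*Proof.* Each generator fixes each $e_T$. Conversely, expand a fixed vector in the basis of $n$-tuples of words. Invariance under $Z$, CZ and, in the unitary case, the phase gate restricts its support to tuples that span an admissible code. Invariance under CNOT gates, which generate $\mathrm{GL}_n(\mathbb F_2)$, makes each coefficient depend only on that code. By Möbius inversion, the vector is a combination of the $e_C$ with $C$ admissible.

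For $n\ge2k$ every code is the span of some tuple, so all the $e_C$ are linearly independent by triangularity. Hadamard gates on all qubits send $e_C$ to $e_{C^\perp}$. So $C$ can occur only if $C^\perp$ is also self-orthogonal, that is, $C=C^\perp$. ∎

## C. A trace inequality for self-dual codes

For a self-dual code $T\subset\mathbb F_2^{2k}$ and arbitrary $d\times d$ matrices $A_1,\dots,A_k$, define
$$\Lambda_T(A)=\sum_{(x,y)\in T^n}\prod_{i=1}^kA_i(x_i,y_i).$$
Here $x_i,y_i\in\mathbb F_2^n$ collect the $i$-th coordinates of the $n$ words.

### 1. Passing to the Pauli basis

Let $\mathcal V=\{x+y:(x,y)\in T\}$. By self-duality, $(x,x)\in T$ exactly when $x\perp\mathcal V$. We can therefore define a bilinear form on $\mathcal V$ by $b(u,z)=x\cdot z$, for any $(x,x+u)\in T$. It satisfies
$$b(u,z)+b(z,u)=u\cdot z,\qquad T=\{(x,x+u):u\in\mathcal V,\ x\cdot z=b(u,z)\ \ \forall z\in\mathcal V\}.\tag{S6}$$
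Conversely, any pair $(\mathcal V,b)$ obeying the first identity defines a code by the second. That code is self-orthogonal of dimension $k$, hence self-dual.

Set $\widetilde A(u,z)=\sum_x(-1)^{z\cdot x}A(x,x+u)$. Then $\max|\widetilde A|=\|A\|_{\rm P}$ and $\sum|\widetilde A|^2=d\|A\|_2^2$. Writing the constraint in (S6) as a character sum gives
$$\Lambda_T(A)=d^{-\dim\mathcal V}\sum_{u,z\in\mathcal V^n}(-1)^{b(u,z)}\prod_{i=1}^k\widetilde A_i(u_i,z_i),\tag{S7}$$
where $b$ is summed over the $n$ components.

### 2. One code

For $J\subset[k]$, let $r(J)$ be the dimension of the projection of $\mathcal V$ onto the coordinates in $J$. This is the rank function of a matroid. We use the matroid union theorem [22] in the following form. The unions of two independent sets are the independent sets of a second matroid, whose rank is
$$\min_{F\subset[k]}\big(k-|F|+2r(F)\big).\tag{S8}$$
We call the bases of the second matroid the *double bases* of $\mathcal V$.

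**Supplemental Theorem 1.** For every double basis $I$ of $\mathcal V$,
$$|\Lambda_T(A)|\le\prod_{i\in I}\|A_i\|_2\prod_{i\notin I}\|A_i\|_{\rm P}.$$

*Proof. Step 1: the sparse case.* Suppose that $r(J)\ge|J|/2$ for all $J$, so that $I=[k]$. Write $v_i=(x_i,y_i)\in\mathbb F_2^2$ for $v\in T$. It is enough to prove that
$$\Psi(p):=\sum_{v\in T}\prod_ip_i(v_i)^{1/2}\le1$$
for all probability vectors $p_i$ on $\mathbb F_2^2$. By homogeneity this is the claim for $n=1$, with absolute values inside the sum. Applying it to one qubit at a time gives the claim for all $n$.

Let $p$ attain the maximum $c$ of $\Psi$. Then
$$c^2=\sum_{w\in T}\sum_{v\in T}\prod_i\big[p_i(v_i)p_i(w_i+v_i)\big]^{1/2}\le c\sum_{w\in T}\prod_i(p_i*p_i)(w_i)^{1/2}.$$
So $(p_i*p_i)_i$ is also a maximizer. Under iteration the Fourier coefficients are squared repeatedly, and $p_i$ converges to the uniform distribution on a subspace $D_i$. Therefore
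$$c=|D|\prod_i|D_i|^{-1/2},\qquad D=T\cap\bigoplus_iD_i .$$

Let $J$ be the set of $i$ for which $D_i$ is spanned by $(1,1)$. The dot product vanishes on this line and is nondegenerate on every other subspace of $\mathbb F_2^2$. The projection of $D$ to $\bigoplus_{i\notin J}D_i$ is thus self-orthogonal in a nondegenerate space. Its dimension is at most $\frac12\sum_{i\notin J}\dim D_i$.

The kernel of that projection consists of words $(x,x)$ with $x\perp\mathcal V$ supported in $J$. Its dimension is at most $|J|-r(J)\le|J|/2$. Hence $\dim D\le\frac12\sum_i\dim D_i$, and $c\le1$.

*Step 2: the general case.* Let $F$ attain the minimum in (S8). Write $I$ as a disjoint union of independent sets $I_1$ and $I_2$. Since $|I|=|F^c|+2r(F)$, the set $I$ contains $F^c$, and both $I_1\cap F$ and $I_2\cap F$ are bases of $F$.

Decompose $\mathcal V=\mathcal V_0\oplus\mathcal V_1$, where $\mathcal V_0$ consists of the vectors that vanish on $F$. Then $\dim\mathcal V_1=r(F)$. By (S6), $\mathcal V_0$ and the restriction of $b$ define a self-dual code $T_0$ on the positions $F^c$. Its rank function is $r(J\cup F)-r(F)$, which is at least $|J|/2$ by minimality of $F$. So Step 1 applies to $T_0$.

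In (S7), write $u=u^0+u^1$ and $z=z^0+z^1$ according to this decomposition, and fix $u^1,z^1$. The cross terms $b(u^0,z^1)+b(u^1,z^0)$ are linear in $(u^0,z^0)$. Extend them linearly to all vectors supported in $F^c$. They then give a product of characters $\chi_i(u_i^0,z_i^0)$ over $i\notin F$. Define $A_i'$ by
$$\widetilde{A_i'}(u,z)=\chi_i(u,z)\,\widetilde A_i(u+u_i^1,z+z_i^1),$$
so that $\|A_i'\|_2=\|A_i\|_2$. The factors with $i\in F$ do not depend on $(u^0,z^0)$. The sum of the other factors over $u^0,z^0$, with prefactor $d^{-\dim\mathcal V_0}$, is $\pm\Lambda_{T_0}(A')$. Hence
$$|\Lambda_T(A)|\le\prod_{i\notin F}\|A_i\|_2\cdot d^{-r(F)}\sum_{u,z\in\mathcal V_1^n}\prod_{i\in F}|\widetilde A_i(u_i,z_i)|.$$
Bound the factors with $i\in F\setminus I$ by $\|A_i\|_{\rm P}$. The coordinates in $I_1\cap F$ parametrize $\mathcal V_1$ bijectively, and so do those in $I_2\cap F$. By Cauchy–Schwarz, the remaining sum is at most $\prod_{i\in I\cap F}\sqrt d\,\|A_i\|_2$. Since $|I\cap F|=2r(F)$, the powers of $d$ cancel. ∎

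### 3. Two codes

**Supplemental Theorem 2.** Suppose $\|A_i\|_2,\|B_i\|_2\le1$ and $\|A_i\|_{\rm P}\|B_i\|_{\rm P}\le K$ for all $i$, with $K\ge1$. For any self-dual codes $T,T'$,
$$|\Lambda_T(A)\Lambda_{T'}(B)|\le K^kd^{\delta(T,T')}.$$

*Proof.* Let $\phi(x,y)=x+y$. Its kernel $\Delta$ is self-dual. Put $\mathcal V=\phi(T)$, $\mathcal V'=\phi(T')$, $C=T\cap T'$ and $\delta=\delta(T,T')$. Then $T+T'=C^\perp$ has dimension $k+\delta$, and $C^\perp\cap\Delta=(C+\Delta)^\perp$ has dimension $k-\dim\phi(C)$. Consequently
$$\dim(\mathcal V+\mathcal V')=\delta+\dim\phi(C)\le\delta+\dim(\mathcal V\cap\mathcal V').$$
So the codimensions $e$ and $e'$ of $\mathcal V''=\mathcal V\cap\mathcal V'$ in $\mathcal V$ and in $\mathcal V'$ satisfy $e+e'\le\delta$.

The rank functions of $\mathcal V''$ and $\mathcal V$ obey $r''\le r\le r''+e$. Hence a double basis $I''$ of $\mathcal V''$ extends to a double basis $I$ of $\mathcal V$, and by (S8) at most $2e$ elements are added. Extend the same $I''$ to a double basis $I'$ of $\mathcal V'$. Then $|I\triangle I'|\le2\delta$.

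Apply Supplemental Theorem 1 with $I$ and with $I'$. An index in both sets contributes at most $1$, and an index in neither contributes at most $K$. An index in exactly one contributes at most $\sqrt d$, because $\|\cdot\|_{\rm P}\le\sqrt d\,\|\cdot\|_2$. ∎

## D. Proof of Lemma 2

Constants in this section depend only on $k$ and $\nu$. Assign the coordinates $x_i,y_i$ to the replica used by the $i$-th factor. Let $\mathcal T_0\subset\mathcal T$ consist of the codes spanned by $k$ disjoint words of weight two, each lying within one replica.

Let $\Pi$ and $\Pi_0$ be the orthogonal projectors onto the spans of the $e_T$ with $T\in\mathcal T$ and $T\in\mathcal T_0$. Let $\mathcal R=\mathbb E\bigotimes_{j=1}^{2k}R(\vartheta_j)$, where $\vartheta_j$ is the angle in the replica of coordinate $j$. Write $|A\rangle$ and $|B\rangle$ for the tensor products of the vectorized operators, so that $\langle e_T|B\rangle=d^{-k/2}\Lambda_T(B)$. Since $R$ is real, Supplemental Proposition 1 gives
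$$\mathbb E\prod_if_{U_\ell}(A_i,B_i)=N^{k/2}\langle A|\Pi(\mathcal R\Pi)^\ell|B\rangle .$$
The operator $R\otimes R$ fixes $|00\rangle+|11\rangle$, so $\mathcal R\Pi_0=\Pi_0\mathcal R=\Pi_0$. With $\Pi'=\Pi-\Pi_0$, it follows that
$$\Pi(\mathcal R\Pi)^\ell=\Pi_0+\Pi'(\mathcal R\Pi')^\ell.\tag{S9}$$

**Damping of one code.** We claim that $|\langle e_T,\mathcal Re_T\rangle|<1$ for $T\in\mathcal T\setminus\mathcal T_0$. Suppose the modulus is one. Then almost surely $\bigotimes_jR(\vartheta_j)|T\rangle=\pm|T\rangle$.

Let $v\in T$ be a nonzero word of minimal support. We have $Z^v|T\rangle=|T\rangle$, and $\langle T|X^wZ^{v+w}|T\rangle$ is the indicator of $w\in T$. Since $|v|$ is even, almost surely
$$1=\langle T|\bigotimes_{j\in v}(\cos\vartheta_j\,Z-\sin\vartheta_j\,X)|T\rangle=\prod_{j\in v}\cos\vartheta_j+\prod_{j\in v}\sin\vartheta_j.$$
If $|v|\ge4$, the right side is less than one whenever no angle is a multiple of $\pi/2$. If $|v|=2$ and $v$ joins the two replicas, it is less than one whenever the two angles differ. These events have positive probability. So every minimal word has weight two and lies within one replica. Minimal words span $T$, and distinct orthogonal words of weight two are disjoint. Thus $T\in\mathcal T_0$, which proves the claim.

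Let $\eta_0<1$ bound these finitely many moduli, which do not depend on $n$.

**The second term in (S9).** Call a $\mathcal T\times\mathcal T$ matrix *small* if its $(T,T')$ entry is $O(d^{-\max\{1,\delta\}})$, where $\delta=\delta(T,T')$. By the triangle inequality, a product of $j$ small matrices has entries at most $C^jd^{-\max\{j,\delta\}}$.

Let $\mathsf E$ be the matrix with columns $e_T$. The Gram matrix $\mathsf E^\dagger\mathsf E$ is the identity plus a small matrix. By the Neumann series, the same is true for large $n$ of its inverse and of the inverse of its $\mathcal T_0$ block. Therefore $\Pi'=\mathsf E\mathsf D\mathsf E^\dagger$, where $\mathsf D$ is the diagonal indicator of $\mathcal T\setminus\mathcal T_0$ plus a small matrix.

The rotation touches only one qubit, so $\mathsf Q=\mathsf E^\dagger\mathcal R\mathsf E$ has entries of modulus at most $(d/2)^{-\delta}$. Hence $\mathsf D\mathsf Q$ is a diagonal matrix of norm at most $\eta_0$ plus a small matrix. Expand its $\ell$-th power and use $\delta\le k$. For any $\zeta\in[1/d,1]$,
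$$\big|((\mathsf D\mathsf Q)^\ell)_{TT'}\big|\le\sum_{j=0}^\ell\binom\ell j\eta_0^{\ell-j}C^jd^{-\max\{j,\delta\}}\le d^{-\delta}\zeta^{-k}(\eta_0+C\zeta)^\ell .$$
Fix a constant $\zeta$ with $\eta_k:=\eta_0+C\zeta<1$, and take $n$ large. The entries of $(\mathsf D\mathsf Q)^\ell\mathsf D$ are then $O(\eta_k^\ell d^{-\delta})$. Since $N\le d^2$, Supplemental Theorem 2 gives
$$N^{k/2}\big|\langle A|\Pi'(\mathcal R\Pi')^\ell|B\rangle\big|\le\sum_{T,T'}O(\eta_k^\ell d^{-\delta})\,|\Lambda_T(A)\Lambda_{T'}(B)|=O(K^k\eta_k^\ell).$$

**The first term in (S9).** This is the usual Haar computation, as in Ref. [3]. For $T\in\mathcal T_0$, the quantity $\Lambda_T(A)$ factors over cycles into traces $\operatorname{Tr}[A_{i_1}\cdots A_{i_p}]$. Such a trace vanishes for $p=1$. Its modulus is at most $1$ for $p\ge2$, and at most $\max_i\|A_i\|_\infty$ for $p\ge3$. The bound $1$ also holds for the $B_i$. Thus
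$$N^{k/2}\langle A|\Pi_0|B\rangle=(N/d^2)^{k/2}\sum_{T\in\mathcal T_0}\overline{\Lambda_T(A)}\Lambda_T(B)+O(1/d).$$
Up to $O(\max_i\|A_i\|_\infty)$, only codes whose cycles all have length two contribute. In the unitary case each permitted pairing arises from one code, and $N/d^2=1+O(1/d)$. In the orthogonal case it arises from $2^{k/2}$ codes, and $N/d^2=\frac12+O(1/d)$. This proves (4). ∎

**Supplemental Corollary 1.** Take a fixed number of random pairs $(A_\alpha,B_\alpha)$, independent of $U_\ell$, that satisfy the hypotheses of Lemma 2 with a deterministic $K$. Suppose that $\ell\to\infty$, $\log K=o(\ell)$, and $\|A_\alpha\|_\infty\to0$ in probability. Then
$$\big(f_{U_\ell}(A_\alpha,B_\alpha)\big)_\alpha\approx\mathcal N(0,\Sigma),\qquad\Sigma_{\alpha\beta}=\operatorname{Tr}[A_\alpha A_\beta]\operatorname{Tr}[B_\alpha B_\beta].$$
In the two-replica setting the same holds, with $\Sigma_{\alpha\beta}=0$ across replicas.

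*Proof.* Condition on the pairs. By Lemma 2, each moment of $\sum_\alpha a_\alpha f_{U_\ell}(A_\alpha,B_\alpha)$ differs from that of $\mathcal N(0,a^T\Sigma a)$ by a bounded quantity that tends to zero in probability. Expand both characteristic functions with a Taylor remainder of even order $k$. The upper limit of the modulus of the difference in (2) is at most $2\|a\|_1^k(k-1)!!/k!$. Let $k\to\infty$. ∎

**Typical architectures.** Let $\varphi=\mathbb E[e^{ia\cdot\widehat{\mathscr C}}\mid W_0,\dots,W_L]$ and $\psi=\mathbb E\,e^{-a^T\Sigma a/2}$, where $\Sigma$ depends only on the angles. Suppose (2) holds jointly for two replicas $\widehat{\mathscr C},\widehat{\mathscr C}'$, with block diagonal covariance $\Sigma(\theta)\oplus\Sigma(\theta')$. Then
$$\mathbb E\varphi=\psi+o(1),\qquad\mathbb E|\varphi|^2=\mathbb E\,e^{ia\cdot(\widehat{\mathscr C}-\widehat{\mathscr C}')}=\psi^2+o(1).\tag{S10}$$
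Hence $\mathbb E|\varphi-\psi|^2\to0$, and (2) holds for typical architectures.

## E. Pauli paths

Let $A=O/\sqrt d$ with $O\in\mathcal P$, and expand $V^\dagger OV$ using (S3). A *path* $\gamma$ is the sequence of strings visited by one term. Write $P_\gamma$ for its last string, $w_\gamma$ for its real amplitude, and $S(\gamma)=-\log_2w_\gamma^2$.

The weights $\mu(\gamma)=w_\gamma^2$ form a probability distribution that does not depend on the signs $\sigma_l$. In particular, at most $2^t$ paths have $S\le t$. For a set $\Gamma$ of paths, put
$$A[\Gamma]=d^{-1/2}\sum_{\gamma\in\Gamma}w_\gamma P_\gamma .$$
Distinct paths carry distinct monomials in the signs. So if $\Gamma$ depends only on the $G_l$ and $\theta_l$,
$$\mathbb E_\sigma\|A[\Gamma]\|_2^2=\mu(\Gamma).\tag{S11}$$

Draw a path from $\mu$ and average over the generators. By Section A, conditionally on $\theta$, its increments of $S$ can be coupled to equal the $\xi_l$, except with probability $O(L/d)$.

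Now draw two paths independently in the same circuit, from equal or different observables. Averaged over generators and angles, their current strings form a Markov chain. Equal strings separate with probability at least $c=\mathbb E[\cos^2\theta_1\sin^2\theta_1]>0$ per step. Distinct strings $P,P'$ can merge only if $G_l\propto PP'$, which has probability at most $4/d^2$. Summing over the time of the last merger gives
$$\mathbb P(\gamma\ne\gamma',\,P_\gamma=P_{\gamma'})\le\frac4{cd^2}.\tag{S12}$$

## F. Proof of Theorem 1

Part (a) concerns general observables, so we use a fractional moment in place of paths.

**Supplemental Proposition 2.** Let $0<\varepsilon\le\frac12$, $\lambda=\mathbb E\,2^{-\varepsilon\xi_1}$ and $M(A)=\sum_P|A_P|^{2+2\varepsilon}$. If $A$ is a real combination of strings in $\mathcal P$ with $\|A\|_2=1$, and $V$ consists of $L_1$ rotations, then
$$\mathbb E\,M(V^\dagger AV)\le\lambda^{L_1}+\frac{32\varepsilon}{1-\lambda}\,d^{-2\varepsilon}.$$

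*Proof.* We first show that, for real $x,y$ and a fair sign,
$$\mathbb E|x\pm y|^{2+2\varepsilon}\le|x|^{2+2\varepsilon}+|y|^{2+2\varepsilon}+8\varepsilon|xy|^{1+\varepsilon}.\tag{S13}$$
By symmetry and scaling, take $x=1$ and $u=y^2\le1$. Interpolating between the second and fourth moments bounds the left side by
$$(1+u)^{1-\varepsilon}\big((1+u)^2+4u\big)^\varepsilon\le(1+u)^{1+\varepsilon}+4\varepsilon u\le1+u+6\varepsilon u.$$
Moreover $u-u^{1+\varepsilon}\le\varepsilon u\ln(1/u)\le2\varepsilon u^{3/4}$ and $u\le u^{3/4}\le u^{(1+\varepsilon)/2}$. This gives (S13).

Let $A'$ be the image of $A$ under one rotation with generator $G$. For $P$ anticommuting with $G$ we have $A'_P=\cos\theta\,A_P\pm\sin\theta\,A_{P'}$, with $P'\propto GP$ and a fair sign. Apply (S13) and sum over $P$. Each string anticommutes with $G$ with probability at least $\frac12$, and each ordered pair $(P,P')$ arises from at most one $G$. Since $\lambda=\frac12+\frac12\mathbb E[|\cos\theta|^{2+2\varepsilon}+|\sin\theta|^{2+2\varepsilon}]$, we obtain
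$$\mathbb E\,M(A')\le\lambda M(A)+\frac{8\varepsilon}{|\mathcal G|}\Big(\sum_P|A_P|^{1+\varepsilon}\Big)^2\le\lambda M(A)+32\varepsilon d^{-2\varepsilon}.$$
The last step uses Hölder's inequality, which bounds the square by $N^{1-\varepsilon}$. Iterate, starting from $M(A)\le1$. ∎

*Proof of (a).* Split the circuit as in (S2), with $L_1=\lceil(n+s)/h\rceil$ rotations in $V$. Then $\ell=L-L_1\ge g\sqrt n/h-1$.

Take $\varepsilon=n^{-1/2}$. Since $\mathbb E\xi_1^2<\infty$, we have $\lambda=1-\varepsilon h\ln2+O(\varepsilon^2)$. Using $L_1\varepsilon^2=O(1)$ and $s\le n$, the proposition gives
$$\mathbb E\,M(V^\dagger A_jV)=O\big(2^{-\varepsilon(n+s)}\big).$$
Let $t=n+s-\sqrt{gn}$. Obtain $A_j'$ from $V^\dagger A_jV$ by deleting the Pauli coefficients whose square exceeds $2^{-t}$. Then
$$\mathbb E\|V^\dagger A_jV-A_j'\|_2^2\le2^{\varepsilon t}\,\mathbb E\,M(V^\dagger A_jV)=O\big(2^{-\sqrt g}\big)\to0.$$
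By Lemma 1, $\widehat C_{ij}-f_{U_\ell}(A_j',B_i)\to0$ in mean square. By (1), $\|A_j'\|_\infty\to0$ and $\operatorname{Tr}[A_j'A_{j'}']\to\delta_{jj'}$ in probability. By (S5),
$$\|A_j'\|_{\rm P}\|B_i\|_{\rm P}\le d\,2^{-t/2}\,2^{(s+1-n)/2}=2^{(\sqrt{gn}+1)/2}=:K,$$
and $\log K=o(\ell)$. Supplemental Corollary 1 now gives the limit. For typical architectures, truncate in each of two replicas and use (S10). ∎

*Proof of (b).* Put all $L$ rotations in $V$, and let $t=n+s-\sqrt n$. Here $L=O(n)$ and $(t-hL)/\sqrt n\to\infty$. The coupling of Section E and Chebyshev's inequality give $\mathbb E\mu(S>t)\to0$. By (S11) and Lemma 1, the contribution of $A[S>t]$ vanishes in mean square.

The operator $A[S\le t]$ has at most $2^t$ terms, and $B$ has fewer than $2^{n-s}$. By (S4), its contribution is nonzero with probability at most $2^{2n-\sqrt n}/N\to0$. ∎

## G. Proof of Theorem 2

We may argue along subsequences. If $hL>3n/2$, Theorem 1 applies. In that case (S5) gives $\mathbb E|\kappa^\theta_{ii'}-\kappa_{ii'}|\le\mathbb P(S_L\le n+s+1)\to0$, and the result follows.

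Assume from now on that $hL\le3n/2$. Take $\ell=\lfloor L^{1/4}\rfloor$ in (S2), and let $\mu_j$ be the path distribution started from $O_j$. In this section $o(1)$ denotes a bounded function of $\theta$ that tends to zero in probability, uniformly in the threshold $t$.

**Step 1: the distribution of path weights.** The conditional third moments of the $\xi_l$ are uniformly bounded. By the law of large numbers, the sum of their conditional variances is of order $L$ with probability tending to one. The Berry–Esseen theorem therefore gives
$$F_\theta(t)-F_\theta(t+w)=o(1)\qquad\text{whenever }w/\sqrt L\to0.\tag{S14}$$

Draw two paths independently from $\mu_j$. By (S12), they are at the same string after $\ell$ steps with probability at most $(1-c)^\ell+4/(cd^2)$. Otherwise, by Section A, their later increments can be coupled with two conditionally independent copies of the $\xi_l$. This coupling fails with probability $O(L/d)$, a bound that includes mergers.

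The first $\ell$ increments, and the last $\ell$ terms of $S_L$, have total expectation $O(\ell)$. By Markov's inequality they total at most $L^{3/8}$ with probability tending to one. With (S14), we obtain $\mathbb E[\mu_j(S>t)^p\mid\theta]=F_\theta(t)^p+o(1)$ for $p=1,2$. Hence
$$\mathbb E\big[(\mu_j(S>t)-F_\theta(t))^2\mid\theta\big]=o(1).\tag{S15}$$

**Step 2: removing collisions.** Call a path *good* if $S\le7n/4$ and no other path with $S\le7n/4$, from any of the $q$ observables, ends at the same string. Chebyshev's inequality gives $\mathbb E\mu_j(S>7n/4)\to0$. A competing path has weight at least $2^{-7n/4}$, so (S12) gives
$$\mathbb E\,\mu_j(\text{not good})\le\mathbb E\mu_j(S>7n/4)+2^{7n/4}\frac{4q}{cd^2}\to0.\tag{S16}$$

**Step 3: decomposing the outputs.** Fix an integer $M$. Put $\tau_0=-\infty$ and $\tau_M=n+s+1$. For $0<r<M$, let $\tau_r$ be the smaller of $\tau_M$ and the $r/M$ quantile of $S_L$ given $\theta$. Atoms are negligible by (S14), so
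$$F_\theta(\tau_{r-1})-F_\theta(\tau_r)\le1/M+o(1).\tag{S17}$$
Let $B_i^r$ be the part of $B_i$ on the strings with $\tau_{r-1}<t_i(Q)\le\tau_r$. These parts are orthogonal, and by (S5) they sum to $B_i$. For each $r$, split the paths from $O_j$ into three sets:
$$\Gamma_1^r=\{S\le\tau_{r-1}-2\ell\},\qquad\Gamma_2^r=\{\text{good},\ S>\tau_r\},\qquad\Gamma_3^r=\text{the rest}.$$
Then $\widehat C_{ij}=\sum_{r=1}^M\sum_{p=1}^3f_{U_\ell}(A_j[\Gamma_p^r],B_i^r)$.

The set $\Gamma_1^1$ is empty. For $r>1$, the operator $A_j[\Gamma_1^r]$ has at most $2^{\tau_{r-1}-2\ell}$ terms, and $B_i^r$ has at most $d^22^{-\tau_{r-1}}$. By (S4), all terms with $p=1$ vanish except with probability $O(M2^{-\ell})$.

By Lemma 1, (S11) and orthogonality of the $B_i^r$, the sum of the terms with $p=3$ has second moment
$$\mathbb E\sum_r\mu_j(\Gamma_3^r)\,\|B_i^r\|_2^2.$$
By (S14)–(S17), its upper limit is at most $1/M$.

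**Step 4: the Gaussian part.** Put $A_j^r=A_j[\Gamma_2^r]$. Good paths have distinct endpoints, so the nonzero Pauli coefficients of $A_j^r$ are the amplitudes $w_\gamma$ themselves. Hence $\|A_j^r\|_2\le1$ and
$$\|A_j^r\|_{\rm P}\|B_i^r\|_{\rm P}\le\big(d^{1/2}\,2^{-\tau_r/2}\big)\big(d^{-1/2}2^{\tau_r/2}\big)=1.$$

To bound the operator norm, write
$$A_j^r=V^\dagger A_jV-A_j\big[S\le\min\{\tau_r,n-\ell\}\big]-A_j[\Gamma].$$
Every path in $\Gamma$ either is not good or has $n-\ell<S\le n+s+1$. The first operator has norm $d^{-1/2}$. The second has norm at most $d^{-1/2}\sum|w_\gamma|\le2^{-\ell/2}$, because $|w_\gamma|\le2^{(n-\ell)/2}w_\gamma^2$ for its paths.

For the third, we have $\mathbb E\mu_j(n-\ell<S\le n+s+1)\to0$. This follows from Chebyshev's inequality if $hL\le n/2$. Otherwise $(s+\ell)/\sqrt L\to0$, and it follows from (S14) and (S15). With (S11) and (S16), we get $\mathbb E\|A_j[\Gamma]\|_2^2\to0$. Thus $\|A_j^r\|_\infty\to0$ in probability.

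Supplemental Corollary 1 therefore applies to the pairs $(A_j^r,B_i^r)$, with $K=1$. For the sums over $r$, it gives the covariance
$$\delta_{jj'}\sum_{r,r'}\mu_j\big(\text{good},\ S>\max\{\tau_r,\tau_{r'}\}\big)\operatorname{Tr}[B_i^rB_{i'}^{r'}].$$
By (S15) and (S16), the factor $\mu_j(\cdots)$ may be replaced by $F_\theta(\max\{\tau_r,\tau_{r'}\})$, with an error that vanishes in probability. By (S17) and $\sum_Q|B_{i,Q}B_{i',Q}|\le1$, the result is within $1/M+o(1)$ of $\delta_{jj'}\kappa^\theta_{ii'}$.

The modulus of the difference in (2) thus has upper limit $O(M^{-1/2})$. Let $M\to\infty$. For typical architectures, decompose each of two replicas using its own angles and apply (S10). ∎

## H. Proofs of Corollaries 1 and 2

The probability in Corollary 1 equals $\mathbb E\kappa^\theta_{ii}$. Since $1-F_\theta(\max\{t,t'\})\le(1-F_\theta(t))+(1-F_\theta(t'))$, Cauchy–Schwarz gives
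$$|\kappa^\theta_{ii'}-\kappa_{ii'}|\le(1-\kappa^\theta_{ii})^{1/2}+(1-\kappa^\theta_{i'i'})^{1/2}.$$
With Theorem 2, this proves sufficiency. Conversely, the Haar limit and Theorem 2 imply $\mathbb E\,e^{-\kappa^\theta_{ii}/2}\to e^{-1/2}$. As $0\le\kappa^\theta_{ii}\le1$, this forces $\mathbb E\kappa^\theta_{ii}\to1$. ∎

For Corollary 2, a pure stabilizer state has $d-1$ nonzero coefficients of equal modulus. So $t_i(Q)=\log_2(d^2/(d-1))\in(n,n+1)$ on their support. For T gates, $S_L$ is binomial with parameters $L$ and $\frac12$. Hence $\kappa^\theta=\mathbb P(S_L>n)\,\kappa$, and $\mathbb P(S_L>n)\to\Phi(x/\sqrt2)$ by the central limit theorem. ∎

## I. Proof of Theorem 3

*(ii) implies (i).* Choose a Clifford $W_*$ with $W_*^\dagger OW_*=Z^{\otimes n}$, and let $V=W_*\,(e^{-i\pi Y/8})^{\otimes n}$. This uses $n$ T gates, and
$$V^\dagger OV=\Big(\frac{Z-X}{\sqrt2}\Big)^{\otimes n}.$$
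So $A'=V^\dagger OV/\sqrt d$ has $\|A'\|_{\rm P}=1$ and $\|A'\|_\infty=d^{-1/2}$. Pure states have $\|B_i\|_{\rm P}\le\sqrt2$ by (S5). Use the circuit $VU_\ell$ with $\ell=t_n-n$ and all angles equal to $\pi/4$. Supplemental Corollary 1, with $K=\sqrt2$, gives (i).

*(i) implies (ii).* Suppose that $t_n\le n+b$ along a subsequence, for a fixed integer $b\ge0$. Fix any circuit $U$ with at most $t_n$ T gates. Its path expansion has at most $2^bd$ terms. Their amplitudes are $\pm2^{-S/2}$, with $S\le n+b$ an integer.

Let $\rho$ be the image of $|0\rangle^{\otimes n}$ under a uniform Clifford. A string in $\mathcal P$ has expectation $\pm1$ in $\rho$ with probability $(d-1)/N\le2/d$, and expectation zero otherwise. By Markov's inequality, more than $2^{b+3}$ paths contribute with probability at most $\frac14$. At most $d/8$ paths have $S\le n-3$, so one of these contributes with probability at most $\frac14$.

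With probability at least $\frac12$, therefore, $\sqrt d\operatorname{Tr}[U\rho U^\dagger O]$ is a sum of at most $2^{b+3}$ numbers $\pm2^{j/2}$, with integers $-b\le j\le2$. These sums form a finite set that does not depend on $n$.

Now let $U$ have any distribution on such circuits. By averaging, for each $n$ in the subsequence there is a fixed stabilizer state for which this event has probability at least $\frac12$ over $U$. The normalized output is $\sqrt d\operatorname{Tr}[U\rho U^\dagger O]$ times $\sqrt{N/(d(d-1))}$, and this factor converges. Every limit law along the subsequence thus gives mass at least $\frac12$ to a finite set. It cannot be $\mathcal N(0,1)$, so (i) fails. ∎
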